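# A short proof of the sample complexity bound for online condition-based group maintenance

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maintenance; Factored Markov decision process; Online reinforcement learning; Sample complexity; Supermartingale

**Abstract.** We revisit the main theorem of Xu, Liu, Zhao and Wang (2024), which bounds the sample complexity of an online algorithm for maintaining a multi-component system with unknown transition probabilities and dependence structure. The theorem is false as printed. We make four corrections to the algorithm, and show by counterexamples that none can be left out. For the corrected algorithm we prove the claimed bound without its two logarithmic factors. The proof consists of an inequality between consecutive inspections and one supermartingale. It needs no auxiliary decision process, simulation lemma, horizon truncation or general PAC theorem. When performance is measured by the expected future cost of the algorithm itself, the same method also removes the factor $1/(\varepsilon(1-\gamma)^2)$.

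## 1. Introduction

Railway tracks, production lines and similar systems consist of many components, each of which wears at a rate that depends on its neighbours. Condition-based group maintenance uses inspection data to decide which components to renew together. Because the interactions are local, the problem has a compact description as a factored Markov decision process (FMDP).

In practice the transition probabilities and the range of the interactions must be learned while the system operates. Xu et al. (2024) propose an online algorithm for this task. Their main result, Theorem 2, states that with probability at least $1-\delta$ the number of inspections at which the algorithm is not $\varepsilon$-optimal is

$$O\left(\frac{NK\tau_R+N^{2\kappa+1}K\tau_D}{\varepsilon(1-\gamma)^2}\,\ln\frac1\delta\,\ln\frac1{\varepsilon(1-\gamma)}\right).\tag{1}$$

Here there are $K$ components with $N$ states each, $\kappa$ bounds the range of interaction, $\gamma$ is the discount factor, and $\tau_R,\tau_D$ are explicit sample thresholds. Their proof delegates the counting of mistakes to a general probably approximately correct (PAC) theorem of Strehl et al. (2006).

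Our contributions are the following.

- We show that the printed statement cannot be proved: on a deterministic two-component system, the printed algorithm errs at every inspection. We give four corrections, each of which is needed (Proposition 1).
- We give a short proof of (1) for the corrected algorithm, with the original formulas for the thresholds and without the logarithmic factors (Theorem 1). The only concentration result we quote is Hoeffding's inequality.
- For the notion of sample complexity used by Strehl et al. (2006), we reduce the bound to ten times the numerator of (1) (Theorem 2).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents the algorithm and the results, and Section 5 concludes. The proofs are in the appendices, of which Appendix A alone contains the whole proof of Theorem 1.

## 2. Related literature

Two lines of research bear on this work: the design of learning algorithms for FMDPs, and techniques for counting their mistakes.

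### 2.1. Learning in FMDPs

Kearns and Koller (1999) show that an FMDP with known structure can be learned from polynomially many samples. Strehl (2007) gives a factored version of interval estimation, whose tabular form is analysed by Strehl and Littman (2008). Strehl et al. (2007) learn the structure by comparing estimates conditioned on smaller and larger sets of components. Rosenberg and Mansour (2021) combine such a test with optimism, and Xu et al. (2024) bring these ideas to group maintenance.

Our Lemma 1 collects standard estimates from this line, together with the union bound over subsets of Weissman et al. (2003), and we claim no novelty for it. Truncating optimistic values to their feasible range is also standard (see, e.g., Azar et al., 2017).

### 2.2. Proofs of sample complexity bounds

The usual proof originates with Kearns and Singh (2002) and Kakade (2003), and Strehl et al. (2006, 2009) turn it into a general theorem. It builds an auxiliary process on the known state–action pairs and truncates the horizon. It then shows that each poor decision gives a chance of escaping the known set within that horizon, and counts the escapes. Li (2009) makes the dependence on $\ln(1/\delta)$ additive. Lattimore and Hutter (2012), Dong et al. (2019) and Zhang et al. (2020) obtain sharper rates by longer arguments that also truncate the horizon.

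The closest of these to our approach is Zhang et al. (2020), who bound the number of mistakes by a sum of clipped Bellman errors. We clip the value gap itself and follow it for a single step. One-step recursions for the unclipped gap are familiar from discounted regret analysis (He et al., 2021).

The supermartingale in Lemma 2 is an instance of the classical exponential method (Freedman, 1973), and Zhou et al. (2026, Lemma 9) use a related total-drift estimate in a regret analysis. The summation of bonuses in Appendix B follows Jaksch et al. (2010). We have not found the one-step argument used elsewhere as a replacement for the general PAC theorem.

## 3. The condition-based group maintenance problem

### 3.1. Problem description

A system of $K$ components is inspected periodically. At each inspection the decision maker observes all component states and maintains at most $A$ components. The states are observed again just after maintenance, and the system then degrades until the next inspection. Costs are known, and the aim is to minimize their expected discounted sum.

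### 3.2. Model formulation

Let $N\ge2$, $1\le A\le K$ and $\mathcal S=\{1,\dots,N\}^K$. Every action in $\mathcal A\subset\{0,1\}^K$ satisfies $\sum_k a^k\le A$. In epoch $t$, action $a_t$ takes the state $x_t$ to a post-action state $z_t$, which degrades to $x_{t+1}$. These two moves have the kernels

$$P_R(z\mid x,a)=\prod_k P_R^k(z^k\mid x^k,a^k),\qquad P_D(y\mid z)=\prod_k P_D^k\big(y^k\mid z(\mathcal U_k(d^k))\big),$$

where $\mathcal U_k(d)$ is the set of components $k'$ with $|k'-k|\le d$. A component with $a^k=0$ keeps its state in the first move. We write $Pf$ for the expectation of a function $f$ under a kernel $P$.

The cost is $c(x,a)=\sum_k c^k(x^k,a^k)+\rho D(a)$, where $c^k\in[0,1]$, $\rho\ge0$, and $D(a)$ counts the maximal blocks of adjacent maintained components. Put

$$C=\max\Big\{(1+\rho)A,\ \max_{x,a}c(x,a)\Big\},\qquad H=\frac{C}{1-\gamma},$$

where $0<\gamma<1$. The value of every policy lies in $[0,H]$. The optimal value satisfies $V^*=\min_a Q^*(\cdot,a)$, with $Q^*=c+\gamma P_RP_DV^*$.

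## 4. The online learning problem

The kernels and the radii $d^k$ are now unknown, but a bound $\kappa\ge\max_k d^k$ is given. In epoch $t$ the learner computes a policy $\pi_t$ and takes $a_t=\pi_t(x_t)$. Let $\mathcal F_t$ be the history up to the observation of $x_t$, and let $\mathbf E_t$ denote expectation given $\mathcal F_t$.

The value of the learner's policy at epoch $t$ has two customary readings:

$$W_t=V^{\pi_t}(x_t)\quad\text{(stationary)},\qquad W_t=\mathbf E_t\sum_{s\ge t}\gamma^{s-t}c(x_s,a_s)\quad\text{(non-stationary)}.$$

The notation of Xu et al. (2024) suggests the first, whereas the theorem of Strehl et al. (2006) that they apply concerns the second. We treat both.

**Definition 1** (*Sample complexity*). Epoch $t$ is a *mistake* if $W_t\ge V^*(x_t)+\varepsilon$. The sample complexity is the total number of mistakes.

The corresponding inequality is reversed by a misprint in Xu et al. (2024). As they stipulate in their Section 6.2, the planning problem in each epoch is taken to be solved exactly.

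### 4.1. The learning algorithm

**Parameters.** Fix $\varepsilon>0$ and $0<\delta<1$. Set

$$m=N^{2\kappa+1},\qquad J=2K[m(N-1)+2N],\qquad \eta=\frac{(1-\gamma)^2\varepsilon}{8(2-\gamma)},$$

$$B_R=HK,\qquad B_D=HKN^A,\qquad s_R=4N,\qquad s_D=2m.$$

For $i\in\{R,D\}$, let $\alpha_i=\eta/(\gamma B_i)$, and let $\tau_i$ be the least positive integer with

$$\tau_i\ge\frac{2\Lambda_i}{\alpha_i^2},\qquad\text{where}\quad \Lambda_i=2\ln\frac{KN(m+2)}{\delta}+4\ln\frac2{\alpha_i}+s_i.\tag{2}$$

The confidence widths are

$$w_i(n)=\sqrt{\frac{L_i}{\max\{n,1\}}},\qquad L_i=2\ln\frac{J\tau_i}{\delta}+s_i\ln2 .$$

Note that $L_i\ge4$. For $C=(1+\rho)A$, these are the thresholds and widths of Xu et al. (2024), apart from rounding.

**Data.** Observations are stored in *tables*, all initially empty.

- Component $k$ has one *maintenance table* for each pair $(x^k,a^k)$. It keeps the first $\tau_R$ outcomes $z^k$ that follow this pair.
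- For each radius $0\le d\le\kappa$, component $k$ has one *degradation table* for each configuration $z(\mathcal U_k(d))$. It keeps the first $\tau_D$ outcomes $y^k$ that follow this configuration.

An epoch *addresses* the tables that match $(x_t,a_t)$ and $z_t$. Maintenance tables and degradation tables of radius $\kappa$ are called *primary*. Their total capacity is at most

$$\zeta=2NK\tau_R+mK\tau_D .$$

At the start of epoch $t$, denote the sizes of the primary tables by $n^k_{R,t}(x,a)$ and $n^k_{D,t}(z)$. Denote the empirical distributions by $\hat p^k_{R,t}(x,a)$ and, for radius $d$, by $\hat p^k_{d,t}(z)$. An empty table gives the zero vector. Radius $d$ is *consistent* for component $k$ if

$$\big\|\hat p^k_{d,t}(z)-\hat p^k_{\kappa,t}(z)\big\|_1\le2w_D\big(n^k_{D,t}(z)\big)\qquad\text{for all }z\in\mathcal S.\tag{3}$$

**Planning.** Let $\hat P_{R,t}$ be the product over $k$ of the $\hat p^k_{R,t}$. Let $\hat P_{D,t}$ be the product of the $\hat p^k_{d,t}$ at the current radii $d=d^k_t$. For $i\in\{R,D\}$, define a bonus and an optimistic expectation by

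$$b_{i,t}=B_i\max_k w_i\big(n^k_{i,t}\big),\qquad T_{i,t}f=\big[\hat P_{i,t}f-b_{i,t}\big]^+ .\tag{4}$$

These are functions of $(x,a)$ for $i=R$, and of $z$ for $i=D$. The algorithm solves

$$\hat Q_t=c+\gamma T_{R,t}T_{D,t}\hat V_t,\qquad \hat V_t=\min_a\hat Q_t(\cdot,a).\tag{5}$$

The underlying map is a monotone $\gamma$-contraction of $[0,H]^{\mathcal S}$, so it has a unique fixed point there.

> **Algorithm 1.** Start with $d^k_1=0$ for all $k$. In epoch $t=1,2,\dots$:
>
> 1. Solve (5), and let $\pi_t$ be greedy for $\hat Q_t$, with ties broken in a fixed order. Take $a_t=\pi_t(x_t)$.
> 2. Observe $z_t$ and $x_{t+1}$. Add the outcomes to every addressed table that is not full.
> 3. For each $k$, if some $d\ge d_t^k$ is now inconsistent, take the largest such $d$ and set $d^k_{t+1}=d+1$. Otherwise keep the radius.

Radius $\kappa$ is always consistent, and hence so is the radius in use. If no table changes in an epoch, then neither do the radii, $\hat V_t$ or $\pi_t$.

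Algorithm 1 is Algorithm 2 of Xu et al. (2024) with four corrections.

- **(C1) The bonus is local.** The printed bonus $\beta_t(x,a)$ is $\gamma(b_{R,t}+b_{D,t})$ with each maximum extended over all primary tables of its type, so it does not depend on $(x,a)$. In (4), each term uses only the tables addressed by its own move.
- **(C2) The radius in use is tested.** The printed test covers only $d>d^k_t$. We include $d=d^k_t$, and reject a radius as soon as one $z$ violates (3).
- **(C3) Optimistic costs are non-negative.** The positive part in (4) is absent from the printed recursion.
- **(C4) The constant $C$ bounds the cost.** The original proof asserts that $Q^*\le(1+\rho)A/(1-\gamma)$, which overlooks the costs of unmaintained components. This correction changes nothing when $c\le(1+\rho)A$.

### 4.2. Sample complexity

We can now state the main result.

**Theorem 1.** *Under either reading of $W_t$, with probability at least $1-\delta$ the sample complexity of Algorithm 1 is at most*

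$$\frac{8C\zeta}{\varepsilon(1-\gamma)^2}\ \le\ 16C\cdot\frac{NK\tau_R+N^{2\kappa+1}K\tau_D}{\varepsilon(1-\gamma)^2}.$$

This is (1) without its logarithmic factors. The cost scale $C$ is not displayed in (1): Xu et al. (2024) take it to be $(1+\rho)A$ with $A$ and $\rho$ constants, and the theorem they apply is stated for rewards in $[0,1]$. Under the reading to which that theorem refers, no such convention is needed.

**Theorem 2.** *Under the non-stationary reading, with probability at least $1-\delta$ the sample complexity of Algorithm 1 is at most*

$$5\zeta\le10\big(NK\tau_R+N^{2\kappa+1}K\tau_D\big).$$

We outline the proof of Theorem 1, which is given in Appendix A. Consider the amount by which the gap $W_t-\hat V_t(x_t)$ exceeds $\varepsilon/2$. While no sample is stored, the Bellman equations force this excess to grow in expectation by a factor $1/\gamma$ per epoch. The excess is bounded, and at most $\zeta$ epochs store a sample. Its sum over time must therefore be small, and every mistake contributes at least $\varepsilon/2$ to that sum.

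The last result explains why the algorithm had to be corrected.

**Proposition 1.** *There is an instance on which Algorithm 2 of Xu et al. (2024), with the parameters of their Theorem 2, makes a mistake in every epoch. Moreover, if any one of (C1)–(C4) is undone in Algorithm 1, then for some instance and some $\varepsilon,\delta$ the sample complexity is infinite with probability greater than $\delta$. Both statements hold under either reading.*

## 5. Concluding remarks

We have shown that the sample complexity bound for online group maintenance, once the algorithm is corrected, follows from an inequality between consecutive inspections. The counting step, Lemma 2, uses nothing about maintenance or factorization, so it can be applied to other optimistic algorithms that store a bounded number of samples.

Two limitations remain. First, the results assume exact planning and say nothing about the cost of solving (5). Second, under the stationary reading the bound retains the cost scale $C$, which can be as large as $K+\rho A$. We do not know whether that factor can be removed.

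## Appendix A. Proof of Theorem 1

We use Hoeffding's (1963) inequality in the following form. If $n$ variables take values in $[0,1]$, and each has conditional mean at most $\mu$ given its predecessors, then their average exceeds $\mu+s$ with probability at most $e^{-2ns^2}$, for any $s>0$.

Since $\kappa\ge d^k$, each primary table has a true outcome distribution. Let $\mathscr E_t\in\mathcal F_t$ be the event that, at the start of each of the epochs $1,\dots,t$, every primary table of type $i$ and size $n\ge1$ has $L_1$ error at most $w_i(n)$. Let $\mathscr E=\bigcap_t\mathscr E_t$.

**Lemma 1.** *We have $\Pr(\mathscr E)\ge1-\delta/2$. On $\mathscr E_t$, for $i\in\{R,D\}$ and every $f:\mathcal S\to[0,H]$,*

$$0\le P_if-T_{i,t}f\le2b_{i,t}.\tag{A.1}$$

**Proof.** Generate the process by giving each primary table its own i.i.d. sequence of outcomes, and using the next term whenever the table is addressed. The $L_1$ distance between two distributions is twice their largest difference on a set of outcomes. By Hoeffding's inequality, the first $n$ terms therefore have error above $w_i(n)$ with probability at most $2^Ne^{-L_i/2}\le\delta/(J\tau_i)$. Summing over $n\le\tau_i$ and over at most $2NK+mK\le J/2$ tables proves the first claim.

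As $P_if\ge0$, (A.1) follows once we show that $|\hat P_{i,t}f-P_if|\le b_{i,t}$. If one of the $K$ primary tables concerned is empty, then $b_{i,t}\ge H$ and this is immediate. Otherwise, each factor of $\hat P_{R,t}$ is within $w_R(n^k_{R,t})$ of the truth. By (3), each factor of $\hat P_{D,t}$ is within $3w_D(n^k_{D,t})$ of the truth. Replacing one factor at a time shows that the $L_1$ error of a product is at most the sum of these errors. Finally, $|pf-qf|\le\frac H2\|p-q\|_1$ for distributions $p$ and $q$, and $3/2\le N^A$. □

The next lemma does all the counting.

**Lemma 2.** *Let $v_t\in[0,1]$ be $\mathcal F_t$-measurable and $u_t\ge0$ be $\mathcal F_{t+1}$-measurable, with $\sum_tu_t\le U$ for a constant $U$. Suppose that*

$$v_t\le\gamma\,\mathbf E_t\min\{1,\ v_{t+1}+u_t\}\qquad\text{for all }t.\tag{A.2}$$

*Then, with probability at least $1-\delta/2$,*

$$\sum_tv_t\le\frac{2\gamma}{1-\gamma}\left(U+1+\frac{\ln(2/\delta)}{1-\gamma}\right).$$

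**Proof.** Put $\lambda=1-\gamma$ and $\theta=\lambda^2/(2\gamma)$. For $y\in[0,1]$,

$$e^{-\lambda y}\le1-(\lambda-\lambda^2/2)y=1-\gamma(\lambda+\theta)y.$$

Hence (A.2) gives $\mathbf E_te^{-\lambda(v_{t+1}+u_t)}\le1-(\lambda+\theta)v_t\le e^{-(\lambda+\theta)v_t}$. This says that

$$M_t=\exp\Big(-\lambda v_t+\sum_{s<t}(\theta v_s-\lambda u_s)\Big)$$

is a supermartingale. Since $M_1\le1$, we get $\mathbf E\exp(\theta\sum_{s<t}v_s)\le e^{\lambda(U+1)}$. Let $t\to\infty$ by monotone convergence, and apply Markov's inequality. □

**Proof of Theorem 1.** Let $g_t=W_t-\hat V_t(x_t)$. Let $u_t=1$ if some table receives a sample in epoch $t$, and $u_t=0$ otherwise. A degradation table holds at least as many samples as any radius-$\kappa$ table of the same component that extends its configuration. So $u_t=1$ exactly when an addressed primary table is not full, and therefore $\sum_tu_t\le\zeta$.

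***Step 1. Full tables have small bonuses.***

Use $J\le2KN(m+2)$, and apply $\ln\xi\le\xi-1$ with $\xi=\alpha_i^2\tau_i/4$. Together with (2), this gives $L_i\le\Lambda_i+\alpha_i^2\tau_i/2\le\alpha_i^2\tau_i$. Hence

$$\gamma B_iw_i(\tau_i)\le\eta.\tag{A.3}$$

***Step 2. The one-step inequality.***

We claim that, on $\mathscr E_t$,

$$g_t\le4\eta+\gamma\,\mathbf E_t\big[(1-u_t)g_{t+1}+Hu_t\big].\tag{A.4}$$

Let $W'_t=V^{\pi_t}(x_{t+1})$ under the stationary reading, and $W'_t=W_{t+1}$ under the other. In both cases $W_t=c(x_t,a_t)+\gamma\mathbf E_tW'_t$, and $W'_t=W_{t+1}$ when $u_t=0$. With $h=T_{D,t}\hat V_t\in[0,H]^{\mathcal S}$, subtracting (5) gives

$$g_t=\gamma\big(\mathbf E_tW'_t-T_{R,t}h(x_t,a_t)\big)\le\gamma H.\tag{A.5}$$

If an addressed maintenance table is not full, then $u_t=1$ surely and (A.4) follows. Otherwise, (A.1) and (A.3) give

$$g_t\le2\eta+\gamma\,\mathbf E_t\big[W'_t-h(z_t)\big].$$

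Now condition on $z_t$, which determines $u_t$. If $u_t=1$, the bracket is at most $H$. If $u_t=0$, then (A.1) and (A.3) give $h(z_t)\ge\mathbf E_t[\hat V_t(x_{t+1})\mid z_t]-2\eta/\gamma$, while $W'_t-\hat V_t(x_{t+1})=g_{t+1}$. This proves (A.4).

***Step 3. Counting the mistakes.***

Put $v_t=\mathbf 1_{\mathscr E_t}[g_t-\varepsilon/2]^+/H$. We have $4\eta\le(1-\gamma)\varepsilon/2$ and $\mathscr E_t\cap\{u_t=0\}\subset\mathscr E_{t+1}$. Subtracting $\varepsilon/2$ from (A.4) therefore yields $v_t\le\gamma\mathbf E_t[(1-u_t)v_{t+1}+u_t]$, which is (A.2).

On $\mathscr E$, (A.1) gives $T_{R,t}T_{D,t}V^*\le P_RP_DV^*$. Iterating the monotone contraction in (5) from $V^*$ then shows that $\hat V_t\le V^*$. Every mistake thus has $g_t\ge\varepsilon$, and so $v_t\ge\varepsilon/(2H)$.

Let $r=\gamma H/\varepsilon$. If $r<1$, then (A.5) excludes mistakes on $\mathscr E$. If $r\ge1$, then $\alpha_D\le(1-\gamma)^2/(8r)$ and $\Lambda_D\ge2\ln(2/\delta)$, so

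$$\zeta\ge\frac{256\,mKr^2\ln(2/\delta)}{(1-\gamma)^4}.\tag{A.6}$$

By Lemmas 1 and 2, with probability at least $1-\delta$ the number of mistakes is at most

$$\frac{2H}{\varepsilon}\sum_tv_t\le\frac{4r}{1-\gamma}\left(\zeta+1+\frac{\ln(2/\delta)}{1-\gamma}\right)\le\frac{8r\zeta}{1-\gamma}\le\frac{8C\zeta}{\varepsilon(1-\gamma)^2}.\qquad\square$$

## Appendix B. Proof of Theorem 2

We apply Lemma 2 again, but charge each stored sample its bonus instead of $H$. As before, we may assume $r\ge1$.

**Proof of Theorem 2.** Give a table of type $i$ and size $n$ the *charge* $B_iw_i(n)$. Let $q_t$ be the total charge, at the start of epoch $t$, of the tables that receive a sample in that epoch. We have $\sum_{n=0}^{\tau_i-1}w_i(n)\le2\tau_iw_i(\tau_i)$. All tables together have capacity at most $2\zeta$, because $\sum_{d\le\kappa}N^{2d+1}\le2m$. Hence (A.3) gives

$$\sum_tq_t\le4\eta\zeta/\gamma.$$

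Let $e_t=1$ if a radius changes in epoch $t$ or if $\mathscr E_t\setminus\mathscr E_{t+1}$ occurs, and let $e_t=0$ otherwise. Then $\sum_te_t\le K\kappa+1$.

Adding a sample to a table of size $n$ moves its empirical vector by at most $2/(n+1)$ in $L_1$. For fixed radii and $0\le f\le H$, it thus moves each of $\hat P_{i,t}f$ and $b_{i,t}$ by at most the table's charge, since $B_i\ge H$ and $L_i\ge4$. So if $e_t=0$, the contraction in (5) moves by at most $2\gamma q_t$, and

$$\|\hat V_{t+1}-\hat V_t\|_\infty\le\frac{2\gamma q_t}{1-\gamma}.\tag{B.1}$$

By (A.5), $g_t=\gamma\mathbf E_tX_t$, where

$$X_t=(P_Rh-T_{R,t}h)(x_t,a_t)+(P_D\hat V_t-h)(z_t)+W_{t+1}-\hat V_t(x_{t+1})\le3H.$$

Every addressed table is either full or contributes to $q_t$. On $\mathscr E_t$, (A.1) and (A.3) therefore bound the first two terms together by $4\eta/\gamma+2q_t$. If also $e_t=0$, then (B.1) gives

$$X_t\le\frac{4\eta}\gamma+g_{t+1}+\frac{2q_t}{1-\gamma}.$$

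Subtracting $\varepsilon/2$ as in Step 3 shows that (A.2) holds with

$$v_t=\mathbf 1_{\mathscr E_t}\frac{[g_t-\varepsilon/2]^+}{3H},\qquad u_t=e_t+\frac{2q_t}{3H(1-\gamma)}.$$

On $\mathscr E$, each mistake has $v_t\ge\varepsilon/(6H)$. By Lemmas 1 and 2, with probability at least $1-\delta$ the number of mistakes is at most

$$\frac{32\eta\zeta}{\varepsilon(1-\gamma)^2}+\frac{12r}{1-\gamma}\left(K\kappa+2+\frac{\ln(2/\delta)}{1-\gamma}\right).$$

The first term is at most $4\zeta$. The second is at most $\zeta$, by (A.6) and $K\kappa+2\le mK$. □

## Appendix C. Proof of Proposition 1

Nothing in this appendix is used in the proofs of the theorems.

***Example 1. The printed algorithm, (C1) and (C2).***

Take $K=N=A=2$, $\kappa=1$, $\gamma=0.9$, $\rho=0.1$ and $\varepsilon=1$, with all four actions allowed. Replacement puts a component in state 2. Degradation is deterministic, with $y^1=1$ and $y^2=\min\{z^1,z^2\}$. Let $c^1=0.1a^1$ and $c^2=0.1a^2+0.5\cdot\mathbf 1\{x^2=1\}$, and start at $(1,1)$.

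Replacing both components once, and component 1 thereafter, shows that $V^*(1,1)\le2.6$. If component 1 is never replaced again, the system stays at $(1,1)$ at a discounted cost of at least 5, so every epoch is a mistake.

*The printed algorithm* solves $\hat Q_t=c+\gamma\hat P_{R,t}\hat P_{D,t}\hat V_t-\beta_t$, where $\beta_t$ is constant in $(x,a)$. Suppose that nothing has been replaced so far. Every $a\ne0$ then addresses an empty maintenance table, so $\beta_t>\gamma H$ and $\hat Q_t(x,a)=c(x,a)-\beta_t<0$ for all $x$. Thus $\hat V_t<0$, and

$$\hat Q_t(x,0)\le c(x,0)-\beta_t<\hat Q_t(x,a).$$

By induction, nothing is ever replaced.

*If only (C1) is undone*, the empty tables give $b_{R,t}\ge H$. Hence $\hat Q_t=c$, and again nothing is ever replaced.

*If only (C2) is undone*, the only radius tested is $\kappa$, so both radii stay at 0. Suppose that $a=(1,a^2)$ is taken infinitely often at some state $x$. The tables it addresses are then eventually full. Under $a'=(0,a^2)$, the estimated law of the next state is either the zero vector or the same as under $a$. Indeed, component 1 always degrades to 1, and the estimate for component 2 ignores $z^1$. By (A.3) and $\hat V_t\ge0$,

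$$\hat Q_t(x,a)-\hat Q_t(x,a')\ge c(x,a)-c(x,a')-2\eta>0,\tag{C.1}$$

which contradicts greediness. So component 1 is replaced only finitely often, and all late epochs are mistakes.

***Preparation for the remaining examples.***

The next two examples use a restricted action set and non-monotone degradation, both of which the formal model permits. Take $A=\rho=\varepsilon=1$, $\gamma=1/2$ and $\mathcal A=\{0,\bar a\}$, where $\bar a$ maintains component 1. Under either reading, $W_t\ge Q^*(x_t,a_t)$.

Put $p=w_D(\tau_D)/2$. Call a component *quiet* if it always degrades to state 1 or 2, and to state 1 with conditional probability at most $p$. Apply Hoeffding's inequality with $s=w_D(n)/2$, and take a union bound over $n\le\tau_D$ and at most $2mK\le J$ tables. With probability at least $1-\delta/2$, the frequency of state 1 is then at most $w_D(n)$ in every degradation table of a quiet component, at every size $n$. On this event (3) always holds for the quiet components, so they keep radius 0.

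***Example 2. (C3).***

Take $K=2$, $N=3$, $\kappa=1$ and $c^k=a^k$, and start at $(1,2)$. Maintenance sends component 1 to state 3 or state 1, each with probability $1/2$. If $z^1=3$, the next state is $(2,2)$. Otherwise it is $(1,1)$ with probability $p$, and $(1,2)$ with probability $1-p$. Here $V^*=0$, every use of $\bar a$ is a mistake, and the state $(2,1)$ never occurs.

As $\delta\to0$, $p$ tends to a positive constant, while $\tau_D$ and $b_0=\min_iB_iw_i(0)$ tend to infinity. With probability tending to 1, the following all hold.

- The event $\mathscr E$ occurs.
- Both radii stay at 0. Component 2 is quiet, and $y^1$ is a function of $z^1$.
- The radius-0 table of component 2 for $z^2=2$, once full, gives state 1 a frequency of at least $p/4$. This follows from Hoeffding's inequality, since that outcome has probability at least $p/2$ under either action.

Delete the positive parts in (4), and suppose that $\bar a$ is used only finitely often. Almost surely, $(1,1)$ and $(1,2)$ then both recur under action 0, their tables fill, and the policy eventually stops changing. By (A.3), $\hat V_t(1,2)\ge-2\eta/(1-\gamma)>-1$ for large $t$.

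On the other hand, $\hat V_t\le0$ everywhere, because action 0 is free. An empty table also gives $\hat V_t(2,1)\le-\gamma b_0$. Let $n$ be the size of the maintenance table of component 1 for $(x^1,a^1)=(1,1)$.

- If $w_R(n)>3/4$, then $\hat Q_t((1,2),\bar a)\le2-4w_R(n)<-1$.
- Otherwise, the estimated probability of $z^1=3$ is at least $1/8$, so that of reaching $(2,1)$ is at least $p/32$. Hence $\hat Q_t((1,2),\bar a)\le2-pb_0/128<-1$ for small $\delta$.

Both cases contradict $\hat V_t(1,2)>-1$, so there are infinitely many mistakes.

***Example 3. (C4).***

Take $N=2$, $K=\kappa=2\ell+1$ and $\delta=1/2$, and run Algorithm 1 with $C=(1+\rho)A=2$. The components behave as follows.

- Component 1 starts in state 1 and always degrades to state 1.
- Each of the next $\ell$ components, the *sources*, degrades to state 1 with probability $p$ if $z^1=1$. In all other cases it moves to state 2.
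- Each of the last $\ell$ components, the *alarms*, degrades to state 1 exactly when some source is in state 1.

Let $c^k=a^k/2$, plus $1/2$ if $k$ is an alarm in state 1. As $\ell\to\infty$, the terms in $m$ dominate $L_D$ and $\Lambda_D$, so $p=\Theta(\alpha_D)=\Theta(1/\ell)$. The only future cost affected by an action is that of the alarms two epochs later. Hence, for $x^1=1$,

$$Q^*(x,0)-Q^*(x,\bar a)=\frac\ell8\big(1-(1-p)^\ell\big)-\frac32\longrightarrow\infty .$$

For large $\ell$, every use of action 0 is therefore a mistake.

The sources are quiet, so with probability at least $3/4$ they keep radius 0. The window of an alarm either omits component 1, or contains all the sources and thus determines the outcome. The estimated law of the next state under action 0 is consequently either zero or the same as under $\bar a$, once the tables addressed by $\bar a$ are full. The comparison (C.1) now shows that $\bar a$ is used only finitely often. □
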